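# A short proof of the characterization of convex Frank-and-Wolfe sets by quadric asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz, Noll and Sosa proved that a nonempty convex set $F\subset\mathbb R^n$ is closed and free of q-asymptotes exactly when every quadratic function bounded below on $F$ has a minimizer on $F$. We give a short, self-contained proof. It rests on the Taylor formula for a quadratic function and on the closedness of the range of a matrix, and it treats all types of quadrics at once.

**Keywords.** Quadratic optimization · Frank and Wolfe theorem · quadric asymptotes · error bounds

## 1. Introduction

By the theorem of Frank and Wolfe [2], a finite infimum of a quadratic function over a convex polyhedron is always a minimum. Which other convex sets behave in this way? Martínez-Legaz, Noll and Sosa [8, Theorem 3] answered this question by extending Klee's flat asymptotes [5] to quadrics: the sets in question are the closed convex sets without q-asymptotes. The purpose of this note is to simplify the proof of their theorem.

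The difficulty lies in one implication. If a quadratic function $q$ has the unattained infimum $0$ on $F$, one must find zeros of $q$ close to a minimizing sequence, which may escape to infinity. The proof in [8] first disposes of flat asymptotes by means of a separate theorem, proved by induction on the dimension, and then puts $q$ in normal form. Paraboloids are handled by a Łojasiewicz inequality at infinity. Central quadrics require a case analysis of the coordinates of the sequence and a further reduction of the dimension.

Another route goes through error bounds. Luo and Sturm [7] showed that a quadratic function $q$ with nonempty zero set $Q$ satisfies
$$\operatorname{dist}(x,Q)\le C\big(|q(x)|+|q(x)|^{1/2}\big)\qquad (x\in\mathbb R^n)$$
for some constant $C$; see [1, Remark 5] for this formulation and [9] for related results. Once $Q\neq\emptyset$ has been checked, this yields the implication, but it moves the work into the proof of a stronger statement. When $0$ is a critical value of $q$, Đinh, Hà and Phạm [1, Corollary 2] obtain such a bound from a diagonalization, a gradient inequality and a general slope criterion for error bounds.

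Closest to our method is an argument of Hà [4, Theorem B], extended in [1, Theorem 3]. Starting from points where a function is small and positive but which stay away from its zeros, it uses a variational principle to find points with small gradient. A Palais–Smale hypothesis then gives a contradiction. Quadratic functions need not satisfy that hypothesis, as $q(\xi_1,\xi_2)=\xi_1^2$ shows.

We keep the idea of passing to small gradients, but replace both tools by elementary steps. One step against the gradient shows that the gradients tend to zero along the given sequence itself. One Newton step then leads to nearby critical points, and these turn out to be zeros of $q$. No flat asymptotes, normal forms, induction, variational principle or error bound are needed, and $Q\ne\emptyset$ is part of the conclusion.

The ingredients are classical. The first step is the usual estimate for the gradient of a positive function with bounded second derivative, as in Glaeser [3]. The second uses that a quadratic function is constant on its critical set, a standard fact in quadratic programming (see for instance [6, Claim 3.1]). Our contribution is the proof obtained by combining them. For the easy implication, including Lemma 1, we follow [8].

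Section 2 recalls Frank-and-Wolfe sets. Section 3 recalls q-asymptotes and proves the characterization.

### Notations

We work in $\mathbb R^n$, $n\ge1$. Both the Euclidean norm and the associated matrix norm are written $\|\cdot\|$, and $B(x,\varepsilon)$ is the closed ball with center $x$ and radius $\varepsilon$. The distance $\operatorname{dist}(M,N)$ between two sets is the infimum of $\|x-y\|$ over $x\in M$ and $y\in N$, with $\inf\emptyset=+\infty$.

By a quadratic function we mean $q(x)=\frac12x^TAx+b^Tx+c$ with $A$ symmetric, possibly zero. Its gradient at $x$ is $Ax+b$, and its Taylor formula reads
$$q(x+h)=q(x)+(Ax+b)^Th+\tfrac12h^TAh. \tag{1}$$

## 2. Frank and Wolfe sets

The definitions in this section and the next are those of [8].

**Definition 1.** A nonempty convex set $F\subset\mathbb R^n$ is *Frank-and-Wolfe* if each quadratic function $q$ with $\inf_Fq>-\infty$ has a minimizer on $F$. □

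**Lemma 1.** *A Frank-and-Wolfe set $F$ is closed.*

**Proof:** For $z$ in the closure of $F$, the quadratic function $x\mapsto\|x-z\|^2$ has infimum $0$ on $F$. Its minimizer on $F$ can only be $z$. □

## 3. q-Asymptotes

**Definition 2.** A *quadric* is the zero set $Q=\{x\in\mathbb R^n:q(x)=0\}$ of a quadratic function $q$ with $A\ne0$. The quadric $Q$, with its defining function $q$, is a *q-asymptote* of the closed convex set $F$ if
$$F\cap Q=\emptyset\qquad\text{and}\qquad\operatorname{dist}\big(Q\times\{0\},\ \{(x,q(x)):x\in F\}\big)=0. \qquad\square$$

Written out, the distance condition says:
$$\text{for every }\varepsilon>0\text{ there are }x\in F,\ y\in Q\text{ with }|q(x)|\le\varepsilon\text{ and }\|x-y\|\le\varepsilon. \tag{2}$$

The points $y$ will come from the following lemma.

**Lemma 2.** *Let $q$ be a quadratic function on $\mathbb R^n$, let $(x_k)_{k\ge1}$ be a sequence with $q(x_k)>0$ and $q(x_k)\to0$, and let $\varepsilon>0$. Then one of the balls $B(x_k,\varepsilon)$ contains a zero of $q$.*

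**Proof:** Suppose not. By the intermediate value theorem, $q$ is then positive on all these balls. Put $g_k=Ax_k+b$.

1) *A gradient step.* Write $g_k=\|g_k\|u_k$ with $\|u_k\|=1$. For $0<t\le\varepsilon$, formula (1) gives
$$0<q(x_k-tu_k)\le q(x_k)-t\|g_k\|+\tfrac12t^2\|A\|.$$
Hence $\limsup_k\|g_k\|\le\frac12t\|A\|$. Letting $t\to0$ we obtain $g_k\to0$.

2) *A Newton step.* The range $R$ of $A$ is a linear subspace of $\mathbb R^n$, hence closed. It therefore contains $b=-\lim_k Ax_k$, and so it contains every $g_k$. Applying to $g_k$ a fixed linear right inverse of $A:\mathbb R^n\to R$, we get vectors $h_k\to0$ with $Ah_k=g_k$. The points $y_k=x_k-h_k$ satisfy $Ay_k+b=0$, and in particular $A(y_1-y_k)=0$. Expanding $q(y_1)$ and $q(x_k)$ about $y_k$ by (1), we find
$$q(y_1)=q(y_k)=q(x_k)-\tfrac12h_k^TAh_k .$$
The left side does not depend on $k$, and the right side tends to $0$. Thus $q(y_k)=0$ for every $k$. But $y_k\in B(x_k,\varepsilon)$ for large $k$, a contradiction. □

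We can now prove the characterization.

**Theorem 1** (Martínez-Legaz, Noll and Sosa [8, Theorem 3]). *For a nonempty convex set $F\subset\mathbb R^n$, the following are equivalent:*

(i) *$F$ is Frank-and-Wolfe.*

(ii) *$F$ is closed and has no q-asymptotes.*

**Proof:** 1) Assume (i). By Lemma 1, $F$ is closed. Suppose $Q=\{q=0\}$ is a q-asymptote of $F$. Having no zero on the convex set $F$, the function $q$ has constant sign there. So one of the quadratic functions $q$ and $-q$ is positive on $F$, and by (2) its infimum on $F$ is $0$. This contradicts (i).

2) Assume that $F$ is closed but not Frank-and-Wolfe. We construct a q-asymptote. Take a quadratic function whose infimum on $F$ is finite and not attained, and subtract this infimum. This gives a quadratic function $q$ with
$$q>0\ \text{ on }F,\qquad \inf_Fq=0. \tag{3}$$
We may assume $A\neq0$. Indeed, if $A=0$, then $b\ne0$ by (3), and we replace $q$ by $q^2$, which is quadratic with matrix $2bb^T\ne0$ and again satisfies (3). Thus $Q=\{q=0\}$ is a quadric, and $F\cap Q=\emptyset$.

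Given $\varepsilon>0$, use (3) to choose $x_k\in F$ with $0<q(x_k)\le\varepsilon/k$. By Lemma 2 there are an index $k$ and a point $y\in Q$ with $\|x_k-y\|\le\varepsilon$. This proves (2), so $Q$ is a q-asymptote of $F$. □

**Remark 1.** Convexity was used only in part 1), to keep the sign of $q$ constant. If Definitions 1 and 2 are read without the word "convex", Theorem 1 therefore holds for every nonempty connected set, and (ii) ⇒ (i) holds for every nonempty set.

**Remark 2.** The restriction to degree two matters in the Newton step. The quartic $f(\xi_1,\xi_2)=\xi_1^2+(1-\xi_1\xi_2)^2$, recalled in [8], satisfies $f(x_k)\to0$ and $\nabla f(x_k)=(2/k,0)\to0$ along $x_k=(1/k,k)$. Yet $f$ has no zero.
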